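\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{remark}[Thm]{Remark}
\newtheorem{Exa}[Thm]{Example}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\C}{{\mathbb{C}}}
\newcommand{\Q}{{\mathbb{Q}}}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\T}{{\mathbb{T}}}
\renewcommand{\H}{{\mathbb{H}}}
\newcommand{\M}{{\mathcal{M}}}
\newcommand{\p}{{\mathfrak{p}}}

\begin{document}

\title[Cauchy estimates for rational samples]{Maximum likelihood estimates of the Cauchy distribution for rational samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which numbers occur as the joint maximum likelihood estimate $\hat\mu+i\hat\sigma$ of the Cauchy location and scale for a sample of rational numbers, ties being allowed. They are exactly the points of the upper half plane that generate a quadratic extension of a totally real field with one complex place. Every such field of degree $d$ occurs for a sample with values in $\{0,1,\dots,d\}$. We also decide which fields occur for samples of odd size; in particular, $\hat\sigma$ is irrational for every rational sample of odd size. Okamura and Otobe found rational samples of sizes $5$, $6$ and $7$ whose estimates cannot be written in radicals. We show that this does not hold for all rational samples in any nonempty open set. For every $n\ge3$, the samples of $n$ distinct rational numbers with rational $\hat\mu$ and $\hat\sigma^2$ are dense in $\R^n$, and for even $n$ so are those with rational $\hat\mu$ and $\hat\sigma$.
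\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Observations are recorded with finitely many digits, so the samples that are actually analyzed consist of rational numbers. In the Gaussian model the maximum likelihood estimates of the mean and the variance of such a sample are again rational. In the Cauchy model, the standard alternative for data with outliers, the estimates $\hat\mu$ and $\hat\sigma$ of the location and scale are defined implicitly, and it is not clear what kind of numbers they are.

Copas \cite{Copas} proved that the estimate is unique, and Ferguson \cite{Ferguson} expressed it by square roots for samples of size $3$ and $4$. McCullagh \cite{McCullagh} treated the two parameters as one point $\theta=\mu+i\sigma$ of the upper half plane $\H$. With this parametrization, Okamura and Otobe \cite{OO} showed that $\hat\theta=\hat\mu+i\hat\sigma$ is a fixed point of an explicit rational function, whose iterates converge to it exponentially fast. They deduced that $\hat\theta$ is algebraic for a rational sample. By computing Galois groups, they found rational samples of sizes $5$, $6$ and $7$ for which $\hat\theta$ is not expressible by radicals, and they conjectured that no closed-form formula exists for any size $n\ge5$. They also noticed an exception, the symmetric sample $(-2,-1,0,1,2)$.

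This paper asks how far these results can be strengthened. Can one say more about $\hat\theta$ than that it is algebraic? And are the samples with a closed-form estimate confined to special configurations, such as symmetric ones?

Section \ref{sec:numbers} answers the first question completely for samples in which ties are allowed. A point $\theta\in\H$ is the estimate of some rational sample if and only if $\Q(\theta)$ is \emph{almost totally real}, that is, a quadratic extension of a totally real field with exactly one complex place. The necessity follows quickly from a count of fixed points in \cite{OO}, which is recalled in Section \ref{sec:equation}. The converse is a construction. Moreover, each such field of degree $d$ is obtained from any $d+1$ prescribed rational values, with a dense set of choices for their frequencies. For samples of odd size there is one further obstruction, at the prime $2$, and we determine it exactly. We also obtain a limit on iterative schemes. Unless $\hat\theta$ is quadratic, the iteration of a rational function of one complex variable with rational coefficients cannot converge to $\hat\theta$ both globally on $\H$ and superlinearly.

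Section \ref{sec:density} answers the second question in the negative. There the size $n\ge3$ is fixed and the observations are distinct. We prove that every sample can be moved by an arbitrarily small amount to a rational sample with $\hat\theta\in\Q(i)$ if $n$ is even, and with $\hat\theta\in\Q(\sqrt{-3})$ if $n$ is odd. More generally, the rational samples of size $n$ whose estimates lie in a given imaginary quadratic field form a set which is either empty or dense. Hence the non-solvability in \cite{OO} cannot be extended to all rational samples outside a proper algebraic subset, or even to all rational samples in one open set. This neither proves nor contradicts the conjecture of \cite{OO}, which concerns a formula valid for every sample.

The quadratic case is related to earlier work on lattice polygons, because the likelihood equation says that $n$ unit vectors have sum zero. Ball \cite{Ball} showed that the square lattice contains equilateral $n$-gons for even $n$ only. Maehara \cite{Maehara} determined the planar lattices which contain one for some odd $n$. Iino and Sakiyama \cite{IS} gave a necessary condition for each odd $n$ and verified by computer that it is sufficient for $n<29$; see also \cite{Mahabaduge}. These results concern existence. What we add in the quadratic case is that one polygon forces a dense set of shapes. The complexified polygon spaces are Calabi--Yau varieties (see \cite{Borcea}), and the dichotomy is of the kind predicted by Mazur \cite{Mazur}. We spread rational points along several families of elliptic curves, using a uniform bound for torsion. This strategy is known from quartic surfaces \cite{LMvL}. The main new points are an elementary geometric criterion for infinite order, and an argument which reaches all polygons from an arbitrary one. Some explicit samples are given in Appendix \ref{sec:examples}.

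\section{The likelihood equation and its real solutions}\label{sec:equation}

By a \emph{sample} of size $n$ we mean a vector $x=(x_1,\dots,x_n)\in\R^n$ in which every value occurs fewer than $n/2$ times. It is \emph{rational} if $x\in\Q^n$. By \cite{Copas}, the likelihood
\[
\prod_{j=1}^n\frac{\sigma}{\pi\left((x_j-\mu)^2+\sigma^2\right)}
\]
of a sample has a unique maximizer $\hat\theta=\hat\theta(x)=\hat\mu+i\hat\sigma\in\H$, which we call the \emph{estimate}. It satisfies the likelihood equation
\begin{equation}\label{eq:lik}
\sum_{j=1}^n\phi_\theta(x_j)=0,\qquad \phi_\theta(x):=\frac{x-\theta}{x-\overline\theta};
\end{equation}
see \cite[Corollary 2.8]{OO}. The map $\phi_\theta$ is a homeomorphism from $\R$ onto $\T\setminus\{1\}$, where $\T$ is the unit circle.

Let $a_1<\dots<a_r$ be the values taken by the sample, so that $r\ge3$, and let $p_1,\dots,p_r$ be their relative frequencies. Following \cite{OO}, we put $h(z):=\prod_{j=1}^n(x_j-z)$ and
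\[
G(z):=\sum_{j=1}^r\frac{p_j}{a_j-z},\qquad q(z):=z+\frac1{G(z)}=z-n\frac{h(z)}{h'(z)},\qquad Q:=q\circ q.
\]
For $z\in\C\setminus\{a_1,\dots,a_r\}$ and $w\in\C$,
\begin{equation}\label{eq:q}
q(z)=w\iff\sum_{j=1}^rp_j\frac{a_j-w}{a_j-z}=0\iff nh(z)=(z-w)h'(z).
\end{equation}
Thus \eqref{eq:lik} means that $q$ exchanges $\theta$ and $\overline\theta$. The next lemma is the count in \cite[Remark 3.5 (i)]{OO}, with ties allowed.

\begin{Lem}\label{lem:count}
(i) The only fixed points of $Q$ in $\C\setminus\R$ are $\hat\theta$ and its complex conjugate.\\
(ii) The map $q$ has at least $r(r-3)/2$ cycles of length two in $\R\cup\{\infty\}$. None of them contains any $a_j$.
\end{Lem}

\begin{proof}
For $z\in\H$, the Cauchy--Schwarz inequality gives
\[
\Im G(z)=\Im z\sum_j\frac{p_j}{|a_j-z|^2}>\Im z\,|G(z)|^2,
\]
so $\Im q(z)<0$. Hence $q$ exchanges the two half planes. Its poles are the $r-1$ simple zeros of $G$ between consecutive $a_j$, and $q(\infty)=\sum p_ja_j$. So $q$ has degree $r-1$, and $Q$ restricts to a covering of the circle $\R\cup\{\infty\}$ of degree $(r-1)^2$. This covering has at least $(r-1)^2-1$ distinct fixed points. Since $Q$ has at most $(r-1)^2+1$ fixed points on the Riemann sphere, (i) follows. The fixed points of $q$ are exactly $a_1,\dots,a_r$. This leaves at least $(r-1)^2-1-r=r(r-3)$ points of period two on the circle.
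\end{proof}

Suppose that a vector $x\in\R^n$ takes at least three values and satisfies \eqref{eq:lik} for some $\theta\in\H$. The strict triangle inequality shows that each value occurs fewer than $n/2$ times. So $x$ is a sample, and $\hat\theta(x)=\theta$ by Lemma \ref{lem:count} (i). We use this in all the constructions below.

\section{Algebraic numbers arising as maximum likelihood estimates}\label{sec:numbers}

\subsection{Samples with a prescribed estimate}

The following term is taken from the theory of elliptic curves \cite[Chapter 8]{Darmon}.

\begin{Def}
A number field $K\subset\C$ is \emph{almost totally real} if it is not contained in $\R$, it is stable under complex conjugation, and every embedding $K\to\C$ other than the inclusion and its complex conjugate is real.
\end{Def}

In this case $k:=K\cap\R$ is totally real and $[K:k]=2$. These fields are exactly the fields $k(i\sqrt s)$, where $k\subset\R$ is totally real and $s\in k$ is positive, but negative under every other embedding of $k$. Those of degree two are the imaginary quadratic fields. Every non-real element of $K$ generates $K$, because the inclusion is the only embedding which fixes it.

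\begin{Thm}\label{thm:numbers}
For $\theta\in\H$ the following are equivalent.\\
(i) $\theta$ is algebraic and $\Q(\theta)$ is almost totally real.\\
(ii) $\theta$ is the estimate of a rational sample, possibly with ties.\\
(iii) $\theta$ is the estimate of a sample of distinct real numbers whose elementary symmetric polynomials are rational.
\end{Thm}

\begin{Cor}\label{cor:galois}
Let $\hat\theta=\hat\mu+i\hat\sigma$ be the estimate of a rational sample.\\
(i) $\Q(\hat\theta)=\Q(i\hat\sigma)$ and $\hat\mu\in\Q(\hat\sigma^2)$. All conjugates of $\hat\sigma^2$ other than itself are negative real numbers.\\
(ii) If $\hat\sigma^2$ has degree $g$ and Galois group $H\subset S_g$, then $\hat\theta$ has degree $2g$ and its Galois group is the wreath product $(\Z/2)^g\rtimes H$.\\
(iii) There exists $F\in\Q(z)$ with $F'(\hat\theta)=0$ whose iterates converge to $\hat\theta$ on a dense subset of $\H$ if and only if $\hat\theta$ is quadratic.
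\end{Cor}

For a rational sample, the iteration $Q$ of \cite{OO} belongs to $\Q(z)$. By (iii), its linear order of convergence cannot be improved within this class unless $\hat\theta$ is quadratic. Schemes which also use $\overline z$ are not covered by this statement.

We fix some notation for the proofs. Let $K$ be almost totally real of degree $d$. For an embedding $\rho$ of $K$, put $\rho^*(\alpha):=\rho(\overline\alpha)$. This divides the embeddings into one non-real pair and $d/2-1$ real pairs. We identify $V:=K\otimes_\Q\R$ with the algebra of vectors $z=(z_\rho)\in\C^d$ whose coordinates are real at the real embeddings and complex conjugate at the other two. Then $K$ is dense in $V$. We put $z^*:=(z_{\rho^*})$ and
\[
\phi_z(x):=\frac{x-z}{x-z^*}\in V
\]
for real $x$ different from the coordinates of $z$. For $z\in K$ and $x\in\Q$ this is the element of $K$ defined in \eqref{eq:lik}. A real linear form on $V$ can be written as $\ell(v)=\sum c_\rho v_\rho$, and then
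\begin{equation}\label{eq:poles}
\ell(\phi_z(x))=\sum_\rho c_\rho+\sum_\rho\frac{c_\rho(z_{\rho^*}-z_\rho)}{x-z_{\rho^*}}.
\end{equation}
If the coordinates of $z$ are distinct, this function of $x$ has a simple pole at $z_{\rho^*}$ whenever $c_\rho\ne0$. We will also use the fact that the kernel of a $\Q$-linear map between finite-dimensional spaces is dense in the kernel of its real extension.

\begin{Lem}\label{lem:positive}
Let $\theta\in K\cap\H$, and let $X\subset\Q$ be finite. Then there is a rational sample with estimate $\theta$ which takes every value in $X$.
\end{Lem}

\begin{proof}
We may assume that $|X|\ge3$. As $\theta$ generates $K$, its coordinates in $V$ are distinct. Suppose that $\ell(\phi_\theta(x))\ge0$ for all $x\in\Q$. A real rational function changes sign at a simple real pole, so \eqref{eq:poles} gives $c_\rho=0$ for every real $\rho$. What remains is an inequality $\Re(cu)\ge0$ for all $u$ in a dense subset of $\T$, where $c$ is the coefficient of the inclusion. Hence $\ell=0$.

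The convex cone generated by $\phi_\theta(\Q)$ is therefore contained in no closed half space, and so it equals $V$. In particular it contains $-\sum_{a\in X}\phi_\theta(a)$. We obtain a finite set $Y$ with $X\subset Y\subset\Q$ and a relation $\sum_{a\in Y}n_a\phi_\theta(a)=0$ with real $n_a>0$. Since every $\phi_\theta(a)$ lies in $K$, the $n_a$ can be chosen rational, and then integral. Take each $a\in Y$ exactly $n_a$ times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:numbers}]
If (ii) or (iii) holds, then $q\in\Q(z)$. So $\theta$ is algebraic and all its conjugates are fixed by $Q$. By Lemma \ref{lem:count} (i), they are real except for $\theta$ and $\overline\theta$. Moreover $\overline\theta=q(\theta)\in\Q(\theta)$. This proves (i).

Assume (i), and let $K=\Q(\theta)$. Lemma \ref{lem:positive} gives (ii), with a sample $x$ taking at least $2d-1$ values. For $\ell\ne0$, the derivative of \eqref{eq:poles} with $z=\theta$ has at most $2d-2$ zeros. Hence the map $y\mapsto\sum_j\phi_\theta(y_j)\in V$ is a submersion at $y=x$, and its zero set is a manifold near $x$. If $x_a=x_b$ with $a\ne b$, then the difference of the $a$th and $b$th unit vectors is tangent to this manifold at $x$. So the equation $y_a=y_b$ defines a nowhere dense subset of it near $x$. We can therefore choose a zero $y$ with distinct coordinates.

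By \eqref{eq:q}, the polynomial $h(z)=\prod(y_j-z)$ lies in the kernel of the real extension of the $\Q$-linear map
\[
\{f\in\Q[z]:\deg f\le n\}\to K,\qquad f\mapsto nf(\theta)-(\theta-\overline\theta)f'(\theta).
\]
A rational polynomial in this kernel which is close enough to $h$ has $n$ distinct real roots. By \eqref{eq:q}, they form a sample as in (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:galois}]
(i) The field $K=\Q(\hat\theta)$ contains $\hat\mu$ and $i\hat\sigma$. The latter is not real, so it generates $K$, and $K\cap\R=\Q(\hat\sigma^2)$. The remaining conjugates of $\hat\sigma^2$ are the numbers $-\rho(i\hat\sigma)^2$ with $\rho$ real.

(ii) The Galois group permutes the $g$ pairs $\{\rho,\rho^*\}$ transitively, with image $H$. Complex conjugation exchanges the members of one pair and fixes all other embeddings. Its conjugates generate $(\Z/2)^g$, and the assertion follows.

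(iii) If $F$ exists, then $F(\hat\theta)=\hat\theta$ by continuity. The equations $F(z)=z$ and $F'(z)=0$ then hold at every conjugate of $\hat\theta$. If $\hat\theta$ is not quadratic, one of these conjugates is real. It attracts a nonempty open subset of $\H$, which is a contradiction. If $\hat\theta$ is quadratic, let $F$ be the Newton map of its minimal polynomial. It satisfies $\phi_{\hat\theta}(F(z))=\phi_{\hat\theta}(z)^2$, and so has the required properties.
\end{proof}

\subsection{Samples with prescribed values}

If only the field is prescribed, the values of the sample can be fixed in advance.

\begin{Thm}\label{thm:values}
Let $K$ be almost totally real of degree $d$, and let $a_1<\dots<a_r$ be rational numbers with $r>d$. Consider the samples with these values whose estimates generate $K$. Their vectors of relative frequencies are dense in
\[
\Delta:=\Big\{p\in\R^r:0<p_j<\tfrac12,\ \sum_jp_j=1\Big\}.
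\]
\end{Thm}

\begin{proof}
Let $p\in\Delta\cap\Q^r$, and take a sample with these frequencies. If $d\ge4$, then $r\ge5$, and by Lemma \ref{lem:count} (ii) the map $q$ has at least $r(r-3)/2-1\ge d/2-1$ cycles of length two in $\R$. Assign different cycles to the real pairs of embeddings of $K$, if there are any, and assign the estimate of the sample to the inclusion. This defines a point $z\in V$ with distinct coordinates, none of them equal to any $a_j$, such that $q(z_{\rho^*})=z_\rho$ for all $\rho$. By \eqref{eq:q}, the vector $p$ lies in the kernel of
\[
M_z:\R^r\to V,\qquad M_z(y):=\sum_{j=1}^ry_j\phi_z(a_j).
\]
For $\ell\ne0$, the function \eqref{eq:poles} has at most $d<r$ zeros. Hence $M_z$ is surjective, and so $\ker M_\theta$ depends continuously on $\theta\in V$ near $z$.

Choose $\theta\in K$ close to $z$. Then $\theta\in\H$, so $\theta$ generates $K$. The map $M_\theta$ is defined over $\Q$, so its kernel contains a rational vector close to $p$. After division by the sum of its coordinates, this is the vector of relative frequencies of a sample with estimate $\theta$.
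\end{proof}

\begin{Cor}
Every totally real field $k\subset\R$ of degree $g$ equals $\Q(\hat\sigma^2)$ for a sample with values in $\{0,1,\dots,2g\}$. The Galois groups of estimates of rational samples are exactly the groups $(\Z/2)^g\rtimes H$, where $H\subset S_g$ is the Galois group of a totally real field of degree $g$.
\end{Cor}

\begin{proof}
Choose $s\in k$ which is positive, and negative under the other embeddings. Apply Theorem \ref{thm:values} to $k(i\sqrt s)$ and use Corollary \ref{cor:galois}.
\end{proof}

\subsection{The case of odd $n$}

For imaginary quadratic fields, the following criterion amounts to the theorems of Ball \cite{Ball} and Maehara \cite{Maehara} on lattice polygons. The restriction on local degrees appears only for larger fields.

\begin{Thm}\label{thm:odd}
Let $K$ be almost totally real and $k=K\cap\R$. The following are equivalent.\\
(i) $K$ is generated by the estimate of a rational sample of odd size, possibly with ties.\\
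(ii) At every prime of $k$ above $2$ which does not split in $K$, the completion of $K$ is $\Q_2(\sqrt{-3})$.
\end{Thm}

\begin{Cor}\label{cor:irrational}
The scale estimate $\hat\sigma$ of a rational sample of odd size is irrational.
\end{Cor}

Indeed, if $\hat\sigma$ were rational, then $\Q(\hat\theta)=\Q(i)$ by Corollary \ref{cor:galois} (i), and $2$ ramifies in $\Q(i)$.

\begin{proof}[Proof of Theorem \ref{thm:odd}]
Let $\omega$ denote a primitive cube root of unity.

\emph{(i) implies (ii).} Let $\theta$ be the estimate, and let $L=\Q_2(\theta)$ be the completion at a non-split prime above $2$. Complex conjugation extends to an isometric automorphism of $L$ over $\Q_2$, which moves $\theta$. Consider the equations
\begin{equation}\label{eq:system}
\sum_{j=1}^n\frac{x_j-W}{x_j-Z}=0,\qquad\sum_{j=1}^n\frac{x_j-Z}{x_j-W}=0.
\end{equation}
They hold at $(Z,W)=(\theta,\overline\theta)$, where every term is a unit of $L$. They are preserved when one affine map over $\Q_2$ is applied to $Z$, $W$ and all the $x_j$. After a translation, we may assume that $0$ is a nearest point of $\Q_2$ to $\theta$. Put $R:=|\theta|>0$.

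Divide the observations into three classes according as $|x_j|>R$, $|x_j|<R$ or $|x_j|=R$. In the first sum, the terms of the first class are congruent to $1$ modulo the maximal ideal, and those of the second class to $\overline\theta/\theta$. If the third class is not empty, we rescale so that $R=1$. Its members are then congruent to $1$ modulo $2$. Since $|1-\theta|=1$ by the choice of the origin, its terms are congruent to $(1-\overline\theta)/(1-\theta)$.

The residue field has characteristic two, so classes of even size contribute nothing to the reduced sum. As $n$ is odd, one or three classes have odd size. A single one would give a nonzero sum. Hence all three have odd size, and $R=1$.

The residues $z,w$ of $\theta,\overline\theta$ are different from $0$ and $1$. In the terms of the first class, divide the numerator and the denominator by $x_j$. Then \eqref{eq:system} has coefficients in $\Z_2$, its denominators are units at $(\theta,\overline\theta)$, and its reduction is
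\[
\frac{Z^2+W}{Z^2+Z}=0,\qquad\frac{W^2+Z}{W^2+W}=0.
\]
Thus $w=z^2$ and $z=w^2$, so $z$ is a primitive cube root of unity and $L\supset\Q_2(\omega)$. The Jacobian matrix of the reduced system at $(z,w)$ is antidiagonal and invertible. By Hensel's lemma, \eqref{eq:system} has exactly one solution with these residues over $L$, and exactly one over $\Q_2(\omega)$. They coincide, and so $L=\Q_2(\theta)=\Q_2(\omega)$.

\emph{(ii) implies (i).} Write $K\otimes\Q_2=\prod_\p A_\p$, where $\p$ runs over the primes of $k$ above $2$ and $A_\p=K\otimes_kk_\p$. Conjugation acts on each factor, so $\phi_\alpha(x)$ makes sense whenever $x-\overline\alpha$ is invertible. Let $A$ be one factor or the whole product. Call $\alpha\in A$ \emph{rich} if the $\Z_2$-module generated by finitely many differences $\phi_\alpha(x)-\phi_\alpha(y)$ with $x,y\in\Q$ contains the maximal order of $A$. By Nakayama's lemma, a $\Z_2$-lattice of full rank is unchanged by a small perturbation of a finite set of generators. In particular, richness is an open condition.

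We first find a rich element $\alpha_\p$ of each factor. If $A_\p=\Q_2(\omega)$, we take $\omega$. Indeed, $\phi_\omega$ maps $0,-1,-1/2$ to $\omega^2,\omega,-1$, and the differences of these numbers generate $\Z_2[\omega]$.

Otherwise $A_\p=k_\p\times k_\p$, and conjugation exchanges the two factors. Write $k_\p=\Q_2(\beta)$. If $c\in k_\p$ is nonzero, then $\mathrm{Tr}_{k_\p/\Q_2}(c/(y-\beta))$ is a rational function of $y$ with a pole, so it is not constant on $\Q\setminus\{\beta\}$. Hence there is a finite set $Y\subset\Q\setminus\{\beta\}$ such that the differences of the numbers $1/(y-\beta)$, $y\in Y$, generate a lattice $\Lambda$ of full rank in $k_\p$. For $\alpha=(2^N\beta,1+2^N\beta)$ we have
\[
\phi_\alpha(x)=\Big(1+\frac1{x-1-2^N\beta},\ 1-\frac1{x-2^N\beta}\Big).
\]
Therefore, for $y\in Y$ and $N\to\infty$,
\[
2^N\phi_\alpha(1+2^Ny)\to\Big(\frac1{y-\beta},0\Big),\qquad2^N\phi_\alpha(2^Ny)\to\Big(0,\frac{-1}{y-\beta}\Big).
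\]
So for large $N$ the differences within these two families of values of $\phi_\alpha$ generate $2^{-N}(\Lambda\times\Lambda)$, and $\alpha$ is rich.

Next choose distinct integers $b_\p$, and put $\alpha:=(b_\p+2^N\alpha_\p)_\p$ with a new parameter $N$. For fixed $x$, the $\p$-component of $\phi_\alpha(b_\p+2^Nx)$ equals $\phi_{\alpha_\p}(x)$, and the other components tend to $1$ as $N\to\infty$. So $\alpha$ is rich in $K\otimes\Q_2$ for large $N$. By weak approximation, there is a rich element $\theta\in K\cap\H$.

If $x_0\in\Q$ is $2$-adically large, then $\phi_\theta(x_0)$ lies in the maximal order of $K\otimes\Q_2$. By richness, an odd multiple of $\phi_\theta(x_0)$ is an integral combination of differences $\phi_\theta(x)-\phi_\theta(y)$. This gives a finite set $X\subset\Q$ and a relation $\sum_{a\in X}c_a\phi_\theta(a)=0$ with integers $c_a$ of odd sum. Add to it a large even multiple of the relation given by Lemma \ref{lem:positive}. The resulting coefficients are positive and have odd sum. They define a sample of odd size with estimate $\theta$, and $\theta$ generates $K$.
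\end{proof}

\section{Density of samples with closed-form estimates}\label{sec:density}

In this section the size $n\ge3$ is fixed, and $K=\Q(\sqrt{-m})$ with $m$ a square-free positive integer. Thus $\hat\theta\in K$ means that $\hat\mu$ and $\hat\sigma/\sqrt m$ are rational. We say that $K$ \emph{occurs in size $n$} if it contains the estimate of some rational sample of size $n$, possibly with ties.

\begin{Thm}\label{thm:dense}
(i) If $K$ occurs in size $n$, then the samples of $n$ distinct rational numbers with estimate in $K$ are dense in $\R^n$.\\
(ii) If $n$ is even, then every $K$ occurs in size $n$.\\
(iii) If $n$ is odd and $K$ occurs in size $n$, then $m\equiv3\pmod4$ and no prime factor of $m$ exceeds $n$. These conditions are sufficient if $n\ge m$ or $n<17$.
\end{Thm}

The new assertion is (i). Assertions (ii) and (iii) are essentially translations of results on lattice polygons in \cite{Maehara,IS}. Taking $m=1$ and $m=3$, and using Corollary \ref{cor:irrational}, we obtain the following.

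\begin{Cor}\label{cor:dense}
For every $n\ge3$, the samples of $n$ distinct rational numbers with rational $\hat\mu$ and $\hat\sigma^2$ are dense in $\R^n$. Those with rational $\hat\mu$ and $\hat\sigma$ are dense if $n$ is even, and do not exist if $n$ is odd.
\end{Cor}

The group $U:=K\cap\T$ is dense in $\T$, since it contains $\phi_{\sqrt{-m}}(\Q)$. Put
\[
\M_n:=\{u\in\T^n:u_1+\dots+u_n=0\},\qquad\M_n(K):=\M_n\cap U^n.
\]
Let $\Gamma$ be the closure of $\M_n(K)$, and let $\M_n^\circ$ be the set of points of $\M_n$ with distinct coordinates. The sum map $\T^n\to\C$ is a submersion at these points, so $\M_n^\circ$ is a manifold of dimension $n-2$. Theorem \ref{thm:dense} will follow from the next two statements.

\begin{Lem}[cf.\ \cite{Maehara,IS}]\label{lem:exist}
Assertions (ii) and (iii) of Theorem \ref{thm:dense} hold with ``$K$ occurs in size $n$'' replaced by ``$\M_n(K)\ne\emptyset$''.
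\end{Lem}

\begin{Prop}\label{prop:dense}
If $\M_n(K)\ne\emptyset$, then $\M_n^\circ\subset\Gamma$.
\end{Prop}

We will use the following result of Iino and Sakiyama \cite[Proposition 3.2 and Table 1]{IS}, who list the vectors explicitly:
\begin{itemize}
\item[(IS)] If $m\equiv3\pmod4$ and the largest prime factor $p$ of $m$ is less than $17$, then $\Z+\Z\sqrt{-m}$ contains $p$ distinct vectors of equal length with sum zero.
\end{itemize}
Dividing by one of these vectors gives a point of $\M_p(K)\cap\M_p^\circ$.

\begin{proof}[Proof of Lemma \ref{lem:exist}]
Appending a pair $v,-v$ increases the size by two. This settles the case of even $n$ and, together with (IS), the sufficiency for odd $n<17$. If $m\equiv3\pmod4$ and $u=(1+\sqrt{-m})/(1-\sqrt{-m})$, then
\[
\frac{m+1}4\,u+\frac{m+1}4\,\overline u+\frac{m-1}2\cdot1=0
\]
is a relation with $m$ terms, which gives the sufficiency for $n\ge m$.

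Now let $n$ be odd, let $u\in\M_n(K)$, and let $p$ be a prime which ramifies in $K$. Each $u_j$ is a unit at the prime above $p$, and $u_j\equiv\overline{u_j}=u_j^{-1}$ modulo that prime. Thus $u_j\equiv\pm1$, and $p$ divides an odd integer of absolute value at most $n$. So $p\ne2$ and $p\le n$, as required.
\end{proof}

\subsection{Moving three points}

Call a triple $(u_a,u_b,u_c)\in\T^3$ \emph{obtuse} if
\[
u_b=e^{i\gamma}u_a,\qquad u_c=e^{i\gamma'}u_b,\qquad\gamma,\gamma'>0,\quad\gamma+\gamma'<\pi.
\]
Call it \emph{free} if in addition $\gamma\ne\gamma'$. Both conditions are open.

We need the classification of torsion over quadratic fields, due to Kenku and Momose \cite{KM} and Kamienny \cite{Kamienny}, in the following form. The torsion subgroup of an elliptic curve over a quadratic field has order at most $24$, with equality only for $\Z/2\times\Z/12$.

\begin{Lem}\label{lem:elliptic}
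Let $(u_1,u_2,u_3)\in U^3$ be free, with sum $s$. Then the points of $U^3$ are dense in the curve $C:=\{v\in\T^3:v_1+v_2+v_3=s\}$.
\end{Lem}

\begin{proof}
The number $t:=|s|^2$ is rational, and
\begin{equation}\label{eq:t}
t-1=\frac{(u_1+u_2)(u_2+u_3)(u_3+u_1)}{u_1u_2u_3}=8\cos\frac\gamma2\cos\frac{\gamma'}2\cos\frac{\gamma+\gamma'}2.
\end{equation}
Hence $1<t<9$. The point $P:=(u_1:u_2:u_3)$ lies on the plane cubic
\[
E:\ (X+Y+Z)(XY+YZ+ZX)=tXYZ.
\]
This family of cubics is classical (see, e.g., \cite{BGN}), but we verify the facts that we need.

A singular point with $XYZ\ne0$ would satisfy $X^2=Y^2=Z^2$, which forces $t\in\{1,9\}$. There are six points with $XYZ=0$. They are real, and they form two orbits of size three under permutations of the coordinates, represented by $O:=(1:-1:0)$ and $T:=(0:0:1)$. The partial derivative in $X$ is nonzero at both. So $E$ is an elliptic curve over $\Q$, with origin $O$.

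The exchange of $X$ and $Y$ is an involution fixing $O$, so it is the map $-1$. Its other fixed points are $T$ and the points $(X:X:Z)$ with $2X^2+(5-t)XZ+2Z^2=0$. The discriminant $(t-1)(t-9)$ is negative. So $T$ is the only real point of order two, and $E(\R)\cong\R/\Z$.

Each transposition of the coordinates has a fixed point, so it has the form $P'\mapsto A-P'$. A cyclic permutation is therefore the translation by a rational point of order three. The involution $\iota(X:Y:Z):=(1/X:1/Y:1/Z)$ extends to $E$ and commutes with the permutations. It has no fixed point with $XYZ\ne0$, again because $t\notin\{1,9\}$. So the number of its fixed points is divisible by three. An involution of $E$ has zero or four fixed points. Hence $\iota$ has none, and since it is defined over $\Q$, it is the translation by $T$.

It follows that the subgroup $B$ of order six of $E(\R)$ consists of rational points. Moreover, each map $P'\mapsto A-P'$ with $A\in B$ is a transposition, or a transposition composed with $\iota$.

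Since $|u_j|=1$, we have $\overline P=\iota(P)=P+T$. So $P$ is not real, while $2P$ is real. If $2P\in B$, then $P$ is fixed by one of the six maps just described. This means that $u_a=u_b$ or $u_au_b=u_c^2$ for some ordering $a,b,c$ of the indices, which is impossible for a free triple. Thus $2P\notin B$.

Suppose that $P$ has finite order. Then $B$ and $2P$ generate a group of real points of order at least $12$, and so $B$ and $P$ generate a finite subgroup of $E(K)$ of order at least $24$. By the classification quoted above, $12P=O$. Then $2P$ is a real point killed by $6$, and so $2P\in B$. This is a contradiction.

Hence the odd multiples of $P$, which belong to $E(K)$, are dense in the circle
\[
P+E(\R)=\{P'\in E(\C):\overline{P'}=\iota(P')\}.
\]
The points of this circle are not real, so they satisfy $XYZ\ne0$, and then $|X|=|Y|=|Z|$. For such points the equation of $E$ reads $|X+Y+Z|^2=t|X|^2$. Therefore
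\[
(X:Y:Z)\mapsto\frac{s}{X+Y+Z}\,(X,Y,Z)
\]
is a homeomorphism from this circle onto $C$. It takes points of $E(K)$ to points of $U^3$.
\end{proof}

Write $u_j=e^{i\alpha_j}$. The vector field
\[
V_{abc}:=\sin(\alpha_b-\alpha_c)\frac\partial{\partial\alpha_a}+\sin(\alpha_c-\alpha_a)\frac\partial{\partial\alpha_b}+\sin(\alpha_a-\alpha_b)\frac\partial{\partial\alpha_c}
\]
on $\T^n$ preserves $u_a+u_b+u_c$ and the other coordinates. So its flow consists of homeomorphisms of $\M_n$. To \emph{move} the triple $(u_a,u_b,u_c)$ means to follow this flow. At an obtuse triple the velocities are
\begin{equation}\label{eq:velocity}
\dot\alpha_a=-\sin\gamma'<0,\qquad\dot\alpha_b=\sin(\gamma+\gamma')>0,\qquad\dot\alpha_c=-\sin\gamma<0.
\end{equation}

\begin{Lem}\label{lem:flow}
If a free triple of coordinates of a point of $\Gamma$ is moved for any length of time, the point stays in $\Gamma$.
\end{Lem}

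\begin{proof}
For points of $\M_n(K)$ this follows from Lemma \ref{lem:elliptic}. The general case follows by approximation, because freeness is an open condition and the flow is continuous.
\end{proof}

\subsection{Finding free triples}

Throughout this subsection $n\ge5$.

\begin{Lem}\label{lem:chain}
The coordinates of any $u\in\M_n^\circ$ can be numbered counterclockwise so that the $n-2$ triples $(u_{j-1},u_j,u_{j+1})$, $2\le j\le n-1$, are obtuse. The corresponding vector fields $V_j:=V_{j-1,j,j+1}$ form a basis of the tangent space of $\M_n^\circ$ at $u$. One of these triples is free unless the coordinates are the vertices of a regular $n$-gon.
\end{Lem}

\begin{proof}
The coordinates cut $\T$ into $n$ arcs. Call a pair of adjacent arcs long if its total length is at least $\pi$. As $n\ge5$, any two long pairs share an arc. So there are at most two long pairs, and some arc belongs to all of them. Number the coordinates so that this arc runs from $u_n$ to $u_1$. Then the stated triples are obtuse.

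By \eqref{eq:velocity}, $V_j$ has a nonzero component in the direction of $\alpha_{j+1}$, whereas $V_2,\dots,V_{j-1}$ have none. So these $n-2$ vectors are independent. If none of the triples is free, then $u_j=u_1\zeta^{j-1}$ for some $\zeta\ne1$, and $\sum u_j=0$ gives $\zeta^n=1$.
\end{proof}

\begin{Lem}\label{lem:seed}
If $\M_n(K)\ne\emptyset$, then some point of $\M_n(K)$ has a free triple.
\end{Lem}

\begin{proof}
Suppose first that a point of $\M_{n-2}(K)$ has two coordinates with $u_a\ne\pm u_b$. Append $v$ and $-v$, where $v\in U$ lies inside the shorter arc between $u_a$ and $u_b$ and is not its midpoint. This produces a free triple. The argument applies when $n$ is even, and when $n$ is odd and $\M_{n-2}(K)\ne\emptyset$. So we may assume that $n$ is odd and that it is the least odd size with $\M_n(K)\ne\emptyset$. In particular $m\ne3$.

If $n<17$, then Lemma \ref{lem:exist} and (IS) show that $n$ is the largest prime factor of $m$, and that $\M_n(K)$ meets $\M_n^\circ$. Since $e^{2\pi i/n}\notin K$, Lemma \ref{lem:chain} gives a free triple.

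Let $n\ge17$ and $u\in\M_n(K)$. If no value occurs three times, then $u$ takes at least nine values. Four of them lie strictly on the same side of the real axis, say $v_1,v_2,v_3,v_4$ in counterclockwise order. Then $(v_1,v_2,v_3)$ or $(v_1,v_2,v_4)$ is free.

If some value occurs three times, we rotate so that it equals $1$. As $n$ is odd, some coordinate $v$ is not real. After complex conjugation, we may assume that $v=e^{i\beta}$ with $0<\beta<\pi$. The argument $\psi$ of $2+v$ satisfies $0<2\psi<\beta$ and $\sin(\beta-\psi)=2\sin\psi$. Put
\[
\lambda:=e^{2i\psi}=\frac{2+v}{2+\overline v}\in U,
\]
and replace the coordinates $1,1,v$ by $\lambda,\lambda,\lambda\overline v$, which have the same sum. The new point contains the obtuse triple $(\lambda\overline v,1,\lambda)$, with $\gamma=\beta-2\psi$ and $\gamma'=2\psi$. If this triple were not free, we would have $\sin3\psi=2\sin\psi$. Then $\psi=\pi/6$ and $e^{i\pi/3}\in K$, contrary to $m\ne3$.
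\end{proof}

\begin{Lem}\label{lem:interior}
If $\M_n(K)\ne\emptyset$, then $\Gamma$ contains a nonempty open subset of $\M_n^\circ$.
\end{Lem}

\begin{proof}
All moves in this proof are short moves of free triples. They keep the point in $\Gamma$ by Lemma \ref{lem:flow}, and they preserve every open condition already obtained.

\emph{Step 1: removing ties.} By Lemma \ref{lem:seed}, some point of $\Gamma$ has a free triple. Among such points choose $u$ with the greatest number of distinct values. No member of a free triple of $u$ is a repeated value. Otherwise, by \eqref{eq:velocity}, moving the triple would create three new values and remove at most two.

Suppose that some value $w$ is repeated, and let $(u_a,u_b,u_c)$ be free. After moving this triple, we may assume that its members are different from $\pm w$. The arc from $u_a$ to $u_c$ is shorter than $\pi$, so it contains at most one of $\pm w$. Hence $u_b$ and one of $u_a,u_c$ lie in the same open half circle bounded by $\pm w$. Together with $w$, these two points form an obtuse triple in a suitable order. It is free unless one of their angular distances from $w$ is twice the other. By \eqref{eq:velocity}, a further move increases one distance and decreases the other, so we can make it free. These moves do not reduce the number of distinct values, and we obtain a contradiction with the preceding paragraph. Thus $u\in\M_n^\circ$.

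\emph{Step 2: making $n-2$ triples free.} After one more move, the coordinates of $u$ are not the vertices of a regular $n$-gon. Number them as in Lemma \ref{lem:chain}, so that the triple centered at some $u_j$ is free. By \eqref{eq:velocity}, moving it shortens the arc from $u_j$ to $u_{j+1}$ and, if $j\le n-2$, lengthens the arc from $u_{j+1}$ to $u_{j+2}$. So the triple centered at $u_{j+1}$ can be made free as well. The same holds for $u_{j-1}$ if $j\ge3$. Repeating this, we reach a point $u\in\Gamma\cap\M_n^\circ$ at which all the $n-2$ triples are free.

\emph{Step 3.} Let $\Phi^j_t$ be the flow of $V_j$. By Lemma \ref{lem:chain},
\begin{equation}\label{eq:chart}
(t_2,\dots,t_{n-1})\mapsto\Phi^2_{t_2}\circ\dots\circ\Phi^{n-1}_{t_{n-1}}(u)
\end{equation}
is a diffeomorphism from a neighborhood of $0$ onto a neighborhood of $u$ in $\M_n^\circ$. By Lemma \ref{lem:flow}, its values lie in $\Gamma$ when all $t_j$ are small.
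\end{proof}

\subsection{Proof of the density}

\begin{proof}[Proof of Proposition \ref{prop:dense}]
The points of $\M_3$ are equilateral triangles. The points of $\M_4$ consist of two pairs $\pm v,\pm v'$, by the first equality in \eqref{eq:t} with $t=1$. In these cases the density of $U$ in $\T$ is enough. Let $n\ge5$, and let $W$ be the interior of $\Gamma\cap\M_n^\circ$ in $\M_n^\circ$. It is nonempty by Lemma \ref{lem:interior}.

We show that $W$ is closed in $\M_n^\circ$. Let $u\in\M_n^\circ$ belong to its closure, and number the coordinates as in Lemma \ref{lem:chain}. Let $\Omega\subset\M_n^\circ$ be the open set on which all the $n-2$ triples are obtuse. Suppose that $v\in W\cap\Omega$ and $\Phi^j_t(v)\in\Omega$. By \eqref{eq:velocity}, the function $\gamma-\gamma'$ of the $j$th triple has positive derivative along $V_j$. So this triple is free on a dense subset of $W\cap\Omega$. By Lemma \ref{lem:flow} and continuity, the open set $\Phi^j_t(W\cap\Omega)$ is contained in $\Gamma$. Hence $\Phi^j_t(v)\in W$.

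The map \eqref{eq:chart}, formed at the present point $u$, is again a local diffeomorphism. So it takes a value in $W$ for some arbitrarily small $t_2,\dots,t_{n-1}$. Undoing the flows one at a time, we conclude that $u\in W$.

Thus $W$ is a nonempty union of connected components of $\M_n^\circ$. It is invariant under permutations and, because $U$ is dense, under all rotations. Let $D:=\{x\in\R^n:x_1<\dots<x_n\}$. The map
\[
\Psi:D\to\M_n^\circ,\qquad\Psi(x):=\big(\phi_{\hat\theta(x)}(x_j)\big)_{j=1}^n
\]
is continuous by \cite[Corollary 3.3]{OO}, so its image is connected. Every $u\in\M_n^\circ$ lies in this image up to a rotation and a permutation. Indeed, after a rotation no coordinate equals $1$, and then the numbers $\phi_i^{-1}(u_j)$ form a sample with estimate $i$. So $\Psi(D)$ meets $W$, hence is contained in $W$, and $W=\M_n^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
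If $K$ occurs in size $n$, then $\M_n(K)\ne\emptyset$ by \eqref{eq:lik}. Conversely, assume that $\M_n(K)\ne\emptyset$, and let $x$ be any sample of $n$ distinct real numbers. By Proposition \ref{prop:dense}, we can choose $u\in\M_n(K)$ arbitrarily close to $(\phi_{\hat\theta(x)}(x_j))_j$. We also choose $\theta\in K\cap\H$ close to $\hat\theta(x)$. The numbers
\[
x_j':=\phi_\theta^{-1}(u_j)=\frac{\theta-\overline\theta u_j}{1-u_j}
\]
belong to $K\cap\R=\Q$. They are close to the $x_j$, and hence distinct, and their estimate is $\theta$ by \eqref{eq:lik}. This proves (i). It also shows that $K$ occurs in size $n$ exactly when $\M_n(K)\ne\emptyset$, so (ii) and (iii) follow from Lemma \ref{lem:exist}.
\end{proof}

\begin{remark}
Clearing denominators in Proposition \ref{prop:dense} gives a statement about lattices. If $\Z+\Z\sqrt{-m}$ contains one equilateral $n$-gon, then every strictly convex equilateral $n$-gon can be approximated, up to similarity, by strictly convex equilateral $n$-gons in this lattice. For odd $n$, the existence of one convex polygon under this hypothesis was obtained in \cite{IS} for $n<29$.
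\end{remark}

\begin{remark}
Two questions are left open. We do not know whether the necessary conditions in Theorem \ref{thm:dense} (iii) are always sufficient; this is the problem posed in \cite{IS}. We also do not know whether ties can be avoided in Theorem \ref{thm:numbers} (ii) for every $\theta$ of degree greater than two.
\end{remark}

\appendix
\section{Examples}\label{sec:examples}

The estimates below can be checked with the real form of \eqref{eq:lik}:
\[
\sum_{j=1}^n\frac{x_j-\mu}{(x_j-\mu)^2+\sigma^2}=0,\qquad\sum_{j=1}^n\frac{\sigma^2}{(x_j-\mu)^2+\sigma^2}=\frac n2.
\]

\begin{Exa}
The sample $(-6,-3,0,4,6)$ has the estimate $2\sqrt3\,i$. The sample $(-5,-9/7,-1/8,0,1,3)$ has the estimate $i$. Neither sample is symmetric about a point.
\end{Exa}

\begin{Exa}
Take the values $-2,-1,0,1,2$ with multiplicities $7,2,6,2,7$. For $\mu=0$ and $\sigma^2=\sqrt2$, the first sum vanishes and the second equals
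\[
6+4(2-\sqrt2)+(4\sqrt2-2)=12.
\]
So the estimate is $i\sqrt[4]2$. The prime $2$ is totally ramified in the field $K=\Q(i\sqrt[4]2)$. By Theorem \ref{thm:odd}, no rational sample of odd size has its estimate in $K$.
\end{Exa}

The last example shows that the sample size in Theorem \ref{thm:numbers} (ii) cannot be bounded in terms of the field $\Q(\theta)$.

\begin{Exa}
For an integer $e\ge1$, let $\theta=\sqrt2+3^ei\sqrt[4]2$. It generates the field $K$ of the preceding example, so it is the estimate of some rational sample. Extend the $3$-adic absolute value to $K$. Since $2$ is not a square modulo $3$, we have $|x-\overline\theta|_3\ge1$ for all $x\in\Q$. Hence
\[
|\phi_\theta(x)-1|_3\le|\theta-\overline\theta|_3=3^{-e}.
\]
By \eqref{eq:lik}, the size of every rational sample with estimate $\theta$ is divisible by $3^e$.
\end{Exa}

\end{document}
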